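# Ordered Random Balls are Sufficient for Estimating Graph Parameters (and Unordered Ones are Not)

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Maehara and NT (2021) states that a graph parameter is estimable from constantly many random-neighborhood queries exactly when it is uniformly continuous in their sampling distance. We give a half-page proof of this equivalence for all directed graphs and all real-valued parameters. It uses no canonical estimator, coupling theorem, or $\epsilon$-net. One definition has to be amended: the sampled subgraph must remember the order of the draws, or, equivalently, how often each vertex was expanded. An amendment is unavoidable. With the printed definition and out-neighbor queries, we exhibit an estimable parameter that is not uniformly continuous. The other implication holds as printed, and our proof obtains it from a weaker hypothesis.

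## 1 Introduction

Large networks are often examined through small random samples. Graph neural networks (GNNs), for instance, are commonly trained on sampled neighborhoods [6]. Maehara and NT [11] modeled this kind of access by three queries. Their main theorem [11, Theorem 7] identifies the parameters estimable in this model with those uniformly continuous in the *randomized Benjamini–Schramm topology*.

Their argument has two supporting lemmas. The first converts any estimator into a canonical one, to which the optimal coupling theorem is applied. The second covers the space of graphs by a finite net, in which the estimator searches for a nearest neighbor. We ask: "*What must a sample remember for the equivalence to follow directly from the definitions?*" The answer removes both lemmas and uncovers an error in the printed statement.

**Contributions** Let $d$ be the sampling distance of [11], and let $d^*$ be given by the same formula for samples that remember the order of the draws.

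- We prove directly that estimability is equivalent to uniform continuity in $d^*$ (Theorem 3). Nothing is assumed about degrees, graph sizes, boundedness of the parameter, or adaptivity. Since $d\le d^*$, this includes the printed implication from continuity to estimability.
- We show that the amendment is small. Adding one integer label to each vertex of the sample of [11] already gives exactly $d^*$ (Proposition 4).
- We show that the printed implication from estimability to continuity in $d$ is false (Theorem 5).

The counterexample reads "neighbor" in a directed graph as out-neighbor, or, after reversing all arcs, as in-neighbor. The convention is not specified in [11]. If neighbor queries ignore directions, our positive results still hold, but we neither prove nor refute that implication for $d$.

## 2 Related Work

**Estimability and Continuity** Results of this form are known for dense graphs [2] and for bounded-degree graphs under Benjamini–Schramm convergence [1, 4, 10]. Like [11], Elek [4, Theorem 3] builds his estimator from a finite net. Levin and Chandrasekaran [9] study related sampling metrics for inputs of varying size. For the random neighborhood model, we know of no argument other than that of [11].

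**Canonical Testers** Answering adaptive queries from a sample drawn in advance goes back to Goldreich and Trevisan [5]. Czumaj et al. [3] did this for random neighbor queries, and [11] adapts their argument. We keep the simulation and drop the subsequent symmetrization.

**Statistical Tools** The other ingredients of our short proof are classical: Le Cam's two-point argument [7] and minimum-distance estimation [12]. As we recall it, the bounded-degree treatment in [10, Chapter 22] also chooses a graph that fits the empirical distribution without using a net. Our counterexample borrows two standard devices. One is splitting a signed measure into two priors, as in moment-matching lower bounds [8]. The other is the pairwise independence of three signs with a fixed product.

## 3 Preliminaries

### 3.1 Graphs

Graphs are finite, nonempty and directed, and $\mathcal N(u)$ is the set of out-neighbors of $u$. A *graph parameter* is a real-valued isomorphism invariant. For distributions on a finite set, $d_{TV}(\alpha,\beta)=\frac12\|\alpha-\beta\|_1$. Applying the same map, possibly randomized, to both distributions cannot increase this distance.

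### 3.2 Computational Model

The *random neighborhood model* [11] has three queries, in which $u,v$ must be earlier answers.

- SampleVertex returns a uniform vertex.
- SampleNeighbor$(u)$ returns a uniform element of $\mathcal N(u)$, or $\bot$ if there is none.
- IsAdjacent$(u,v)$ tells whether $(u,v)$ is an arc.

Vertices are anonymous: an algorithm can compare them for equality but cannot read names, which could leak the size of the graph. Only queries are counted.

**Definition 1 (Estimability).** A parameter $p$ is *estimable* if for each $\epsilon>0$ some randomized algorithm $\mathcal A$, with a query bound independent of the input, satisfies $\Pr[|\mathcal A(G)-p(G)|<\epsilon]\ge1-\epsilon$ for every graph $G$.

**Definition 2 (Uniform Continuity).** A parameter $p$ is *uniformly continuous* in a pseudometric $\rho$ if for each $\epsilon>0$ there is $\delta>0$ such that $|p(G)-p(H)|<\epsilon$ whenever $\rho(G,H)\le\delta$.

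## 4 Random Balls and Their Profiles

Let $T_r$ be the ordered forest of $r$ complete $r$-ary trees of depth $r$. Draw a map $\phi:T_r\to V(G)\cup\{\bot\}$ from the top down. Each root receives an independent uniform vertex. Each other node receives an independently drawn uniform neighbor of its parent's value, or $\bot$ if this is impossible. This is the sampling of [11, Algorithm 1], with the number of balls, the branching factor and the radius all equal to $r$. As in the lists of that algorithm, repeated vertices are kept.

Let $F$ be the subgraph induced by the sampled vertices. We consider three records of the experiment.

- The *rooted profile* $Z_r(G)$ is the isomorphism class of $F$ with the values of the $r$ roots distinguished. This is the $r$-profile of [11].
- The *counted profile* $W_r(G)$ also labels each vertex $v$ by the number $m(v)$ of non-leaf nodes with value $v$.
- The *ordered profile* $Y_r(G)$ is the table recording which nodes of $T_r$ have value $\bot$, which pairs have equal values, and which ordered pairs have values forming an arc.

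Each takes values in a finite set depending only on $r$, and can be sampled with a number of queries bounded in terms of $r$. Write $z_r(G),w_r(G),y_r(G)$ for their laws. Put $\Delta_r(G,H)=d_{TV}(y_r(G),y_r(H))$ and

$$
d(G,H)=\sum_{r\ge1}2^{-r}d_{TV}(z_r(G),z_r(H)),\qquad d^*(G,H)=\sum_{r\ge1}2^{-r}\Delta_r(G,H).
$$

The profile $Y_r$ determines $Z_r$. Restricting it to a copy of $T_s$ gives $Y_s$ for $s\le r$, so $\Delta_s\le\Delta_r$. Hence

$$
d\le d^*,\qquad 2^{-r}\Delta_r\le d^*\le\Delta_r+2^{-r}.\tag{1}
$$

## 5 Main Result

We state the results and explain their ideas here. Appendix A contains the complete proofs.

### 5.1 Ordered Profiles: The Equivalence Holds

**Theorem 3.** *A graph parameter is estimable if and only if it is uniformly continuous in $d^*$. In particular, every parameter uniformly continuous in $d$ is estimable.*

An algorithm with $r$ queries can be run on $Y_r$ alone, so graphs that it tells apart have distant profiles. Conversely, we can learn $y_r(G)$ by repeated sampling and return $p(H)$ for any graph $H$ that fits the data. The proof (Appendix A.1) uses only (1) and Markov's inequality.

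The next statement is not needed for that proof. It shows how close $d^*$ is to the printed definition.

**Proposition 4.** *For all $r,G,H$, we have $\Delta_r(G,H)=d_{TV}(w_r(G),w_r(H))$. Moreover, the conditional law of $Y_r(G)$ given $W_r(G)$ does not depend on $G$.*

**Relation to the Original Proof** To derive continuity, [11] simulates the estimator, averages over relabelings, bounds the error of the average, and couples two runs. We simulate and compare the probabilities of one event. To derive estimability, [11] proves total boundedness by a packing argument, estimates $r$ distributions, and searches a net. We estimate one distribution and need no net, because the input graph itself fits the data with high probability.

### 5.2 Rooted Profiles: The Equivalence Fails

Let $v_0=v,v_1,\dots,v_6$ be a random walk along arcs. Let $q(v)$ be the probability that the walk completes six steps and that $(v_t,v_{t+2})$ is an arc for some $0\le t\le4$. Define

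$$
p_0(G)=\frac1{|V(G)|}\sum_{v\in V(G)}q(v)^3 .
$$

**Theorem 5.** *The parameter $p_0$ is estimable. For every $\delta>0$ there are loopless directed graphs $G,H$ with $d(G,H)<\delta$ and $p_0(G)-p_0(H)>1/150$.*

The last layer of a random ball has enough draws to cover a decoy as large as all earlier layers together. In one graph, the ball explores a structure $A$ and then meets a decoy copy of $B$. In the other, it explores $B$ and then meets a decoy copy of $A$. We arrange that the two induced subgraphs are isomorphic. This hides one bit at every third radius, and the parity of three such bits is hidden at every radius up to any prescribed bound.

**Relation to the Original Statement** The error lies in the averaging step of [11, Lemma 5]. That step needs the conditional law of the order of the draws, given the unlabeled sample, to be independent of $G$. However, the probability of an order contains the factors $|\mathcal N(v)|^{-rm(v)}$, and $Z_r$ records neither the degrees in $G$ nor the counts $m(v)$.

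## 6 Theoretical Applications

The same distinction determines when a single unordered sample suffices.

**Corollary 6 (Canonical Estimators).** *If $p$ is estimable, then for each $\epsilon>0$ the algorithm in Definition 1 can be taken to be $g(W_r(G))$ for some $r$ and some function $g$. This fails for $p_0$ if $W_r$ is replaced by $Z_r$.*

**Comparison with Existing Results** The sampling GNN of [11], with its three hyperparameters equal as in the analysis there, computes a function of $Z_r$. Thus its universality theorem [11, Theorem 4] also needs an amendment. Supplying $m(v)$ as a vertex feature, along with the root labels, restores the missing information.

## 7 Conclusion

A sample that remembers how often each vertex was expanded carries everything a bounded-query algorithm can see. With that information, estimability and uniform continuity are equivalent by a short direct argument. Without it, the equivalence fails on directed graphs. Whether rooted profiles suffice when neighbor queries ignore directions remains open.

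## A Complete Proofs

### A.1 Theorem 3

*Estimable implies continuous.* Let $0<\epsilon\le1/4$, and let $\mathcal A$ be as in Definition 1, with at most $r\ge1$ queries. Draw $\phi$ on $T_r$. Answer SampleVertex by the value of the next unused root. Answer SampleNeighbor$(u)$ by the value of the next unused child of the node that first supplied $u$. With at most $r$ queries, such a node always exists.

A node is used only after its parent, so the new node has no used descendant. Given the past, its value therefore has exactly the law of the oracle's answer. All equalities, adjacencies and occurrences of $\bot$ are recorded in $Y_r(G)$. Thus $\mathcal A(G)$ is distributed as a fixed randomized function of $Y_r(G)$.

Suppose $|p(G)-p(H)|\ge2\epsilon$. The output lies in $(p(G)-\epsilon,\,p(G)+\epsilon)$ with probability at least $3/4$ on $G$ and at most $1/4$ on $H$. Hence $\Delta_r(G,H)\ge1/2$, and (1) gives $d^*(G,H)\ge2^{-r-1}$. This is uniform continuity in contrapositive form.

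*Continuous implies estimable.* Given $\epsilon>0$, choose $r$ such that $d^*(G,H)\le3\cdot2^{-r}$ implies $|p(G)-p(H)|<\epsilon$. Let $\hat y$ be the empirical distribution of $n$ independent copies of $Y_r(G)$. Say that a graph $H$ *fits* if $d_{TV}(\hat y,y_r(H))\le2^{-r}$. Output $p(H)$ for some $H$ that fits, or $0$ if none does. There are finitely many possible $\hat y$, so this rule is a finite table that can be fixed in advance.

By (1), any two graphs that fit are within $3\cdot2^{-r}$ in $d^*$. The error is therefore less than $\epsilon$ whenever $G$ itself fits. Let $K$ be the number of possible values of $Y_r$ over all graphs. Each coordinate of $\hat y$ is unbiased and has standard deviation at most $1/(2\sqrt n)$, so

$$
\Pr[G\text{ does not fit}]\le2^r\,\mathbb E\,d_{TV}(\hat y,y_r(G))\le\frac{2^rK}{4\sqrt n}.
$$

This is at most $\epsilon$ for a large $n$ independent of $G$.

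The last assertion of the theorem follows from $d\le d^*$. ∎

### A.2 Proposition 4

Fix a table $y$ that occurs as $Y_r$ for some graph. It determines a rooted graph $F$ with counts $m$. The maps $\phi$ into $G$ with table $y$ correspond bijectively to the embeddings $\iota$ of $F$ as an induced subgraph of $G$. Multiplying the probabilities of the draws gives

$$
\Pr[Y_r(G)=y]=|V(G)|^{-r}\sum_\iota\ \prod_{v:\,m(v)>0}\omega_v(\iota).
$$

Here $\omega_v(\iota)=|\mathcal N(\iota v)|^{-rm(v)}$ if $v$ has a neighbor in $F$. Otherwise all draws from $v$ gave $\bot$, and $\omega_v(\iota)$ is the indicator of $\mathcal N(\iota v)=\emptyset$.

The right side depends on $y$ only through its counted profile. So, given $W_r(G)$, the table is uniform over those with that counted profile. Also, $y_r(G)-y_r(H)$ is constant on each such class of tables, so summing over the classes preserves its $\ell_1$ norm. ∎

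### A.3 Theorem 5

**Chains.** A *chain* of length $\ell\equiv2\pmod3$ is a loopless graph partitioned into nonempty layers $L_0,\dots,L_\ell$ with the following properties. We call $L_t$ *wide* if $t\equiv1\pmod3$.

1. The layer $L_0$ and all layers $L_t$ with $3\nmid t$ are single vertices. The vertex $o$ of $L_0$ is the *origin*, and the vertex of $L_\ell$ is the *tip*.
2. All arcs from $L_t$ to $L_{t+1}$ are present.
3. Every other arc starts in some $L_t$ with $3\mid t$, and does not end in a later wide layer.

A chain is *marked* if it has the arc from $L_0$ to $L_2$.

For a chain $C$, form $C(n)$ by replacing the vertex of each wide layer $L_t$ with $n^t$ nonadjacent copies that inherit its arcs. If $3\nmid t$ and $t<\ell$, a vertex in layer $t$ has out-neighbors only in layer $t+1$. If $3\mid t$, it has $n^{t+1}$ out-neighbors there and $O(n^t)$ elsewhere.

Grow a random ball from $o$ in $C(n)$, with branching factor $r$ and depth $s\le\ell$. With probability $1-o(1)$ as $n\to\infty$, every step moves to the next layer and all draws in wide layers are distinct. The induced graph, rooted at $o$, therefore has a limit law $P_{r,s}(C)$. It is obtained by keeping $o$ and, independently for $1\le t\le s$, keeping

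- $r^t$ copies of the vertex of $L_t$, if $L_t$ is wide;
- the vertices hit by $r^t$ independent uniform draws from $L_t$, otherwise.

This law depends only on the subgraph of $C$ induced by $L_0,\dots,L_s$. We extend $P_{r,s}$ linearly to signed measures on chains.

**Lemma 7.** *Let $a\in\{2,3,4\}$ and $J\ge1$. There are finitely supported rational probability distributions $\mu_a^+,\mu_a^-$ on chains of length $3J+2$ such that*

$$
P_{a+3j,\,3j}(\mu_a^+)=P_{a+3j,\,3j}(\mu_a^-)\quad(0\le j\le J),
\qquad
\mu_a^+(\text{marked})-\mu_a^-(\text{marked})\ge\tfrac12 .
$$

*Proof.* We construct finitely supported rational signed measures $\nu_j$ on chains of length $3j+2$. Write $[C]$ for the point mass at $C$. Let $\nu_0=[C^+]-[C^-]$, where $C^-$ is the directed path on three vertices and $C^+$ is its marked version. Then $P_{a,0}(\nu_0)=0$. For $j\ge1$ we will ensure that

- (i) deleting the last three layers maps $\nu_j$ to $\nu_{j-1}$;
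- (ii) $P_{a+3j,\,3j}(\nu_j)=0$;
- (iii) $\|\nu_j\|_1\le\exp(3\cdot2^{-3j-2})\,\|\nu_{j-1}\|_1$.

These properties suffice. By (i) and (ii), $\nu_J$ has total mass $0$, gives mass $1$ to marked chains, and is annihilated by every $P_{a+3j,3j}$ with $j\le J$. By (iii), $\|\nu_J\|_1\le2e^{3/28}<4$. Its positive and negative parts thus have the same mass, less than $2$, and normalizing them gives $\mu_a^\pm$.

*The decoy.* Fix $j\ge1$, and put $r=a+3j\ge5$ and $N=r^{3j}$. Write $\nu_{j-1}=\lambda(\alpha^+-\alpha^-)$, where $\alpha^\pm$ are probability distributions and $\lambda=\|\nu_{j-1}\|_1/2$. Let $\beta^\pm$ be the law $P_{r,3j-1}(\alpha^\pm)$, with the tip distinguished as well as the origin.

For graphs $A,B$ that each have an origin and a tip, define $A\bowtie B$ as follows. Take disjoint copies, identify the origins, and add arcs from each tip to all non-origin vertices of the other graph. As graphs rooted at the origin,

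$$
A\bowtie B\cong B\bowtie A.\tag{2}
$$

Let $C$ be a chain of length $3j-1$, and let $B$ be in the support of $\beta^+$ or $\beta^-$. Put $D=V(B)\setminus\{o\}$. For nonempty $S\subseteq D$, define $C_{B,S}$ by deleting $D\setminus S$ from $C\bowtie B$, declaring $S$ to be layer $3j$, and appending two single-vertex layers with the arcs required by property 2.

This is a chain extending $C$. Indeed, each new arc not required by property 2 either goes from $o$ to $S$, or goes from $S$ to a layer of index at most $3j$.

*Forcing the whole decoy to appear.* Let $M=|D|$. Counting the tip and the other layers of $B$ gives $M\le1+r+\dots+r^{3j-2}\le2r^{3j-2}$. Since $re^{-r/2}\le1/2$ for $r\ge5$,

$$
\eta:=Me^{-N/M}\le r^re^{-r^2/2}\le2^{-r}\le2^{-3j-2}.
$$

Let $\pi$ be the probability that $N$ uniform draws cover $D$. The union bound gives $\pi\ge1-\eta$. Set

$$
c_{B,S}=\pi^{-1}(-1)^{M-|S|}(|S|/M)^N .
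$$

The signed measure $\sum_Sc_{B,S}\,\mathrm{Unif}(S^N)$ gives a sequence with range $U$ the mass

$$
\pi^{-1}M^{-N}\sum_{U\subseteq S\subseteq D}(-1)^{M-|S|},
$$

which vanishes unless $U=D$. It is therefore the uniform distribution on the sequences that cover $D$. In particular, $\sum_Sc_{B,S}=1$. Moreover,

$$
\sum_S|c_{B,S}|\le\frac1\pi\sum_{k=0}^M\binom Mk e^{-kN/M}\le\frac{e^\eta}{1-\eta}\le e^{3\eta}.\tag{3}
$$

*The inductive step.* Define

$$
\nu_j=\lambda\sum_{C,B}\big(\alpha^+(C)\beta^-(B)-\alpha^-(C)\beta^+(B)\big)\sum_Sc_{B,S}\,[C_{B,S}].
$$

Property (i) follows from $\sum_Sc_{B,S}=1$, and (iii) follows from (3).

A sample from $P_{r,3j}(C_{B,S})$ consists of a sample $A$ from $P_{r,3j-1}(C)$ and, independently, $N$ uniform draws from $S$. It equals $A\bowtie B$ with the undrawn vertices of $D$ deleted. Combining over $S$ with the weights $c_{B,S}$ makes the draws cover $D$. Hence

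$$
P_{r,3j}(\nu_j)=\lambda\sum_{A,B}\big(\beta^+(A)\beta^-(B)-\beta^-(A)\beta^+(B)\big)\,[A\bowtie B].
$$

This is zero by (2), which proves (ii). ∎

*Proof of Theorem 5.* The value $p_0(G)$ is the probability that three independent walks from one uniform vertex all satisfy the condition defining $q$. One trial takes at most $34$ queries. Averaging independent trials and applying Chebyshev's inequality shows that $p_0$ is estimable.

*The graphs.* Choose $J\ge1$ with $2^{-J}<\delta$. Take the distributions $\mu_a^\pm$ of Lemma 7, and let $Q$ be a common denominator of their weights. For $\sigma=(\sigma_2,\sigma_3,\sigma_4)\in\{\pm1\}^3$, build a *block* as follows.

- For each $a\in\{2,3,4\}$, take a directed path on $a-1$ vertices, ending in a vertex $h_a$.
- Add arcs from $h_a$ to the origins of $nQ$ new disjoint graphs, of which $nQ\mu_a^{\sigma_a}(C)$ are copies of $C(n)$, for each $C$.
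- Add *sources*, each with arcs to the first vertices of the three paths.

Use the same number of sources in all eight blocks, at least $n$ times the number of other vertices in any block. The origins below $h_a$ are at distance $a$ from the sources. Let $G_n$ be the disjoint union of $n$ copies of each of the four blocks with $\sigma_2\sigma_3\sigma_4=1$. Define $H_n$ likewise with product $-1$.

*The distance is small.* Fix $r\le J$ and let $n\to\infty$. With probability $1-o(1)$, the $r$ roots are sources in distinct blocks, and no copy of a chain is entered twice. In the limit, $Z_r$ is thus a disjoint union of $r$ independent balls, each with its own $\sigma$ chosen uniformly from the four allowed values.

Given $\sigma$, a ball consists of a source, the visited parts of the paths, and some number of independent samples from $P_{r,r-a}(\mu_a^{\sigma_a})$ attached below each $h_a$. There are none if $r<a$. The joint law of the visited parts and these three numbers does not depend on $\sigma$.

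For $r=1$, no sign affects the ball. For $r\ge2$, write $r=a+3j$ with $a\in\{2,3,4\}$ and $0\le j\le J$. By Lemma 7, the law of the ball does not depend on $\sigma_a$. The other two signs are uniform and independent in both $G_n$ and $H_n$. So $z_r(G_n)$ and $z_r(H_n)$ have the same limit for every $r\le J$, and

$$
\limsup_{n\to\infty}d(G_n,H_n)\le2^{-J}<\delta .
$$

*The values are far apart.* A walk from a source chooses each of the three paths with probability $1/3$. On path $a$, it reaches an origin at time $a$ and then follows the layers with probability $1-o(1)$. Up to time $4$ it has gone no further than $L_2$. Among the vertices visited by then, only the origin can have an arc that skips a step, and $(v_a,v_{a+2})$ is an arc exactly when the chain is marked.

Put $q_a^\pm=\mu_a^\pm(\text{marked})$. For sources in block $\sigma$, we obtain $q(v)\to\frac13\sum_aq_a^{\sigma_a}$. Therefore

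$$
p_0(G_n)-p_0(H_n)\longrightarrow
\frac14\sum_\sigma\sigma_2\sigma_3\sigma_4\Big(\frac{q_2^{\sigma_2}+q_3^{\sigma_3}+q_4^{\sigma_4}}3\Big)^3
=\frac1{18}\prod_{a=2}^4(q_a^+-q_a^-)\ge\frac1{144}.
$$

The equality holds because every monomial of the cube that omits an index cancels in the signed sum. Taking $n$ large proves the theorem. ∎

### A.4 Corollary 6

Take an $r$-query algorithm satisfying Definition 1 with $\epsilon/2$. By Appendix A.1, its output is a randomized function of $Y_r(G)$. By Proposition 4, the conditional law of the output given $W_r(G)=w$ does not depend on $G$. Let $g(w)$ be a median of that law.

If $|g(w)-p(G)|\ge\epsilon$, the algorithm fails with conditional probability at least $1/2$. Its total failure probability is at most $\epsilon/2$, so such $w$ have total probability at most $\epsilon$.

Finally, suppose some $g(Z_r(G))$ estimated $p_0$ with $\epsilon=1/300$. The interval argument of Appendix A.1, applied to $Z_r$, would give $d(G,H)\ge2^{-r-1}$ whenever $|p_0(G)-p_0(H)|\ge1/150$. This contradicts Theorem 5. ∎
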